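\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\dee}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cK}{\mathcal{K}}

\begin{document}

\title{\bf\large Joint Inference over Time and Lag for Difference-based
Auto-Covariance Estimates: A Phase Transition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The difference-based estimator of Cui, Levine and Zhou recovers the time-varying
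auto-covariances of a series with a discontinuous trend by comparing every lag
with one reference lag. All the estimated curves therefore share one error
process. We find the limit law of their maximal deviation over continuous time
and a growing number $L$ of lags, assuming eight moments and polynomially
decaying dependence. The law is pivotal and has a phase transition at
$L\asymp1/b$, where $b$ is the bandwidth. Below the transition, the number of
curves that leave a joint confidence band is asymptotically Poisson. Above it,
that number is asymptotically discrete stable with index
$\sqrt{\log(1/b)/\log L}$, and the limit has infinite mean. One formula gives an
asymptotically exact band in both phases and across the transition. Averaging $R$
reference lags moves the transition to $L\asymp b^{-R}$.\\
\textit{Key words}: Change points; Discrete stable law; Local stationarity; Random
energy model; Simultaneous confidence bands.
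\end{abstract}

\section{Introduction}

Consider observations
\begin{equation}\label{model}
y_i=\mu_i+x_i,
\end{equation}
where the trend $\mu_i$ may jump and $x_i$ is a centered locally stationary series
with auto-covariances $\gamma_k(t)$, $t\in[0,1]$. Differencing gives access to the
second order structure of $x_i$ without an estimate of the trend. For stationary
errors this approach is developed in \cite{HVK,TM,Chan}. Cui, Levine and Zhou
\cite{CLZ} carried it over to locally stationary errors. They smooth the squared
differences $(y_{i+k}-y_i)^2$ with a bandwidth $b$, obtaining an estimate
$\widehat\beta_k(t)$ of $2\gamma_0(t)-2\gamma_k(t)$. They then pick a large
reference lag $h$ and set
\begin{equation}\label{clz}
\widehat\gamma_k(t)=\tfrac12\{\widehat\beta_h(t)-\widehat\beta_k(t)\},\qquad
k=0,\ldots,h-1.
\end{equation}
Building on \cite{ZW}, they give a Gumbel limit and a simultaneous confidence band
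(SCB) for each of these curves separately.

Hypotheses such as white noise, finite range of correlation and weak stationarity
concern all the curves at once. For the sample auto-covariances of a stationary
series, Xiao and Wu \cite{XW} proved that many lags behave in the extremes as if
they were independent. For locally stationary series with jumps in the trend, the
closest work is that of Bai and Wu \cite{BW}. They justify a bootstrap over time
and a diverging number of lags for a related difference-based estimator, under
exponential moments and geometrically decaying dependence. Their method is
designed to bypass the limit law, which they do not identify. False discovery rates
for time-varying correlations are treated in \cite{LBW}.

The form of \eqref{clz} raises a question that has no counterpart in \cite{XW}. The
error of $\widehat\beta_h(t)$ enters every curve, so estimates at distant lags have
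correlation close to $1/2$. This common error is renewed about $1/b$ times along
the time axis. \emph{Does it affect joint inference, and how does a joint band fail
when it fails?}

We answer this for the first $L$ lags, where $L$ grows polynomially with the sample
size. Let $\theta$ be the limit of $\sqrt{\log(1/b)/\log L}$, and let $N_n$ be the
number of curves that leave a joint band of asymptotic level $1-\alpha$. Then
\[
\EE z^{N_n}\to(1-\alpha)^{(1-z)^{\min(\theta,1)}},\qquad0\le z<1.
\]
If $\theta>1$, the correlation $1/2$ leaves no trace. The count is Poisson, and the
critical value for independent lags is exact. If $\theta<1$, the count has the
discrete stable law of \cite{SvH}, and failures come in heavy-tailed bursts in which
many lags are missed at nearly the same time. The critical value for independent
lags then has coverage tending to one. At $L\asymp1/b$ its coverage tends to
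$\sqrt{1-\alpha}$. Both phases occur within the range of tuning parameters
considered in \cite{CLZ}. We also give one explicit critical value that is
asymptotically exact in all these cases, together with a variance estimator that
makes the band feasible. As far as we know, these are the first limit laws for
difference-based auto-covariance estimates jointly over time and a diverging number
of lags.

The mechanism is that of Derrida's generalized random energy model with two levels
\cite{Derrida}, with time as the first level and lag as the second. For independent
Gaussian weights on a tree the transition is known, including a reduced constant at
the critical point; see \cite{BK,Kistler}, and \cite{BBM} for the related stable
limits. Another correlated Gaussian field arising in statistics is studied in
\cite{HJPQ}. These results do not cover our field, in which both levels vary
continuously in time, nearby lags have unknown time-varying correlations, and the
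data are not Gaussian. We treat the continuous time axis by the classical comparison
with a cosine process \cite{LLR}. We control joint exceedances by Gaussian
hypercontractivity, a tool also used for extremes in \cite{BD}.

Section \ref{sec2} gives the model and assumptions. Section \ref{sec3} states the
limit theorems, and Section \ref{sec4} constructs the feasible band. All proofs are
in the Appendix.

\section{Model formulation}\label{sec2}

Let $\zeta_i$, $i\in\mathbb Z$, be i.i.d., let
$\mathcal F_i=(\ldots,\zeta_{i-1},\zeta_i)$, and let $\xi_i(t)=G(t,\mathcal F_i)$
have mean zero. In \eqref{model} we take $x_i=\xi_i(t_i)$ with $t_i=i/n$, and we put
$\gamma_k(t)=\EE\xi_0(t)\xi_k(t)$. The trend may depend on $n$, while $G$ does not.
Fix an integer $R\ge1$, the number of reference lags. For convenience of indexing
we observe $y_1,\ldots,y_{n+Rh}$ and set $G(t,\cdot)=G(1,\cdot)$ for $t>1$.

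We write $|\cdot|$ for the Euclidean norm, the length of an interval or the size of
a finite set, and $\|\cdot\|_\nu$ for the $\mathcal L^\nu$ norm. The standard normal
density and distribution function are $\varphi$ and $\Phi$, and $\bar\Phi=1-\Phi$.
The positive constants $c,C$ may change from line to line. They do not depend on
$n$, the time or the lag.

For a sequence $g=(g_i)$ and $0\le k<h$, define
\[
D_{i,k}[g]=\frac12\Big\{\frac1R\sum_{j=1}^R(g_{i+jh}-g_i)^2-(g_{i+k}-g_i)^2\Big\}.
\]
Let $w_i(t)$ be the local linear weights for the design $t_1,\ldots,t_n$, with
kernel $K$ and a bandwidth $b$ common to all lags. We study
\[
\widehat\gamma_k(t)=\sum_{i=1}^nw_i(t)D_{i,k}[y],\qquad t\in\cT=[b,1-b].
\]
For $R=1$ this is \eqref{clz}. The relevant long-run covariances are
\[
\Sigma_{kl}(t)=\sum_{j\in\mathbb Z}\Cov(D_{0,k}[\xi(t)],D_{j,l}[\xi(t)]),\qquad
\sigma_k^2(t)=\Sigma_{kk}(t).
\]

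\begin{definition}[Physical dependence measure \cite{Wu05}]
For a function $f$ of the innovations, let $f^{\{j\}}$ be its value after $\zeta_j$
is replaced by an independent copy. Put
$\delta_\nu(l)=\sup_t\|\xi_l(t)-\xi_l(t)^{\{0\}}\|_\nu$.
\end{definition}

\begin{assumption}\label{a1}
$\sup_t\|\xi_0(t)\|_8<\infty$ and $\delta_8(l)=\bigO(l^{-2})$.
\end{assumption}
\begin{assumption}\label{a2}
$\|\xi_0(t)-\xi_0(s)\|_4\le C|t-s|$ for all $s,t$.
\end{assumption}
\begin{assumption}\label{a3}
Each $\gamma_k$ lies in $\mathcal C^2([0,1])$, and
$\bar\gamma:=\sup_{k,t}|\gamma_k''(t)|<\infty$.
\end{assumption}
\begin{assumption}\label{a4}
$\gamma_0(t)\ge c$ and $\sigma_k(t)\ge c$ for all $t$ and $0\le k<h$.
\end{assumption}
\begin{assumption}\label{a5}
$K$ is a symmetric density, Lipschitz on $\mathbb R$ and zero outside $[-1,1]$.
\end{assumption}

Assumptions \ref{a1} and \ref{a2} are those of \cite{CLZ}. Assumptions \ref{a3} and
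\ref{a4} are smoothness and non-degeneracy conditions of the kind used there, made
uniform in the lag. Assumption \ref{a5} admits the Epanechnikov kernel.

The following lemma displays the common error. Let
$\xi_i^{(m)}(t)=\EE\{\xi_i(t)\mid\zeta_{i-m},\ldots,\zeta_i\}$ have auto-covariances
$\gamma_j^{(m)}(t)$, and put
\[
\kappa_j(t)=\sum_{l\in\mathbb Z}\gamma_l^{(m)}(t)\gamma_{l+j}^{(m)}(t),\qquad
r_j(t)=\kappa_j(t)/\kappa_0(t).
\]
Both vanish for $|j|>2m$.

\begin{lemma}\label{lem1}
Under Assumptions \ref{a1}, \ref{a2} and \ref{a4}, uniformly in $t$ and
$2m<k,l<h-2m$,
\[
\Sigma_{kl}(t)=\kappa_{l-k}(t)+\kappa_0(t)/R+\bigO(m^{-3/4}).
\]
For all large $m$ we have $\kappa_0(t)\ge c$, $|r_j(t)-r_j(s)|\le C|t-s|$ and
$\sup_{j\ne0,t}|r_j(t)|\le r_*$, where $c$, $C$ and $r_*<1$ do not depend on $m$.
\end{lemma}

The term $\kappa_{l-k}$ is the usual covariance of sample auto-covariances at large
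lags \cite{Wu09}. The term $\kappa_0/R$ comes from the reference lags and does not
decay in $|l-k|$.

\section{Main Results}\label{sec3}
\subsection{Asymptotic theory}

We measure the trend by
\[
V_n=\max_{0\le l\le Rh}\ \sup_{t\in[0,1]}\ \sum_{1\le i\le n:\,|t_i-t|\le b}
(\mu_{i+l}-\mu_i)^2.
\]
We assume that, for some $\eps>0$ and all large $n$,
\begin{itemize}
\item[(C1)] $n^\eps\le L\le h$, \ $n^{-1/3}\le b\le n^{-\eps}$ \ and \
$Lh\le n^{1-\eps}b^2$;
\item[(C2)] $\sqrt{nb}\,(\bar\gamma b^2+h^{-2}+h/n)\le n^{-\eps}$;
\item[(C3)] $V_n\le n^{-\eps}\sqrt{nb}$.
\end{itemize}
Define
\[
\phi_0=\int K^2,\qquad\omega^2=\frac1{\phi_0}\int(K')^2,\qquad
\tau=\frac{\omega}{\pi b},\qquad p=\frac1{\sqrt{R+1}},\qquad q=\sqrt{1-p^2}.
\]
The studentized errors and their maximum are
\[
T_k(t)=\sqrt{\frac{nb}{\phi_0}}\,
\frac{\widehat\gamma_k(t)-\gamma_k(t)}{\sigma_k(t)},\qquad
T_n^*=\max_{0\le k<L}\sup_{t\in\cT}|T_k(t)|.
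\]
For an interval $I\subset[0,1]$, the number of curves that leave the band with
critical value $u$ during $I$ is
\[
N_n(u,I)=\#\Big\{0\le k<L:\sup_{t\in I\cap\cT}|T_k(t)|>u\Big\}.
\]

Let $\eta_0,\eta_1,\ldots$ be independent standard normal vectors in $\mathbb R^2$.
For real $\ell>0$ put
\begin{equation}\label{F}
\Pi_u(a)=\Pr\{|(pa,0)+q\eta_1|>u\},\qquad
F_\ell(u)=\int_0^\infty\{1-\Pi_u(a)\}^\ell\,ae^{-a^2/2}\dee a,
\end{equation}
and $\bar F_\ell=1-F_\ell$. For integer $\ell$, $F_\ell$ is the distribution function
of $\max_{1\le k\le\ell}|p\eta_0+q\eta_k|$. It is a planar version of Dunnett's law
for comparing many treatments with one control \cite{Dunnett}.

\begin{theorem}\label{thm1}
Suppose that Assumptions \ref{a1}--\ref{a5} and (C1)--(C3) hold. For each fixed
$z\in[0,1)$ and each fixed interval $I\subset[0,1]$ of positive length,
\[
\sup_{u\ge0}\Big|\EE z^{N_n(u,I)}-F_{(1-z)L}(u)^{\tau|I|}\Big|\to0,
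\]
where $0^0=1$. In particular,
$\sup_{u\ge0}|\Pr(T_n^*\le u)-F_L(u)^\tau|\to0$.
\end{theorem}

The approximating law involves neither $G$ nor the trend. Since
$F_1(u)=1-e^{-u^2/2}$, the same formula with one lag is
$\exp(-\tau e^{-u^2/2})+o(1)$, which is the Gumbel law of \cite{CLZ}.

Condition (C1) is used in the Gaussian approximation, and (C2) removes the biases.
To interpret (C3), let the trend be uniformly Lipschitz in rescaled time between $d$
jumps of size at most $\Delta$, with at least $h$ observations between jumps. Then
$V_n\le C(1+dh\Delta^2)$. The factor $h$ does not appear in the trend condition of
\cite{CLZ}, but it is needed when $h$ grows. For $R=1$, an isolated jump of size
$\Delta$ at $t$ shifts the mean of $\widehat\gamma_k(t)$ by about
$K(0)(h-k)\Delta^2/(2nb)$.

Theorem \ref{thm1} rests on the following result for Gaussian processes. Let
$\rho(s)=\phi_0^{-1}\int K(v)K(v+s)\dee v$.

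\begin{proposition}\label{prop1}
Under Assumption \ref{a5}, let $Z_0,Z_1,\ldots$ be independent, continuous, centered
stationary Gaussian processes with covariance $\rho$. As $T\to\infty$, uniformly in
$u\ge0$ and in integers $1\le\ell\le T^C$,
\[
\Pr\Big\{\max_{1\le k\le\ell}\sup_{0\le s\le T}|pZ_0(s)+qZ_k(s)|\le u\Big\}
-F_\ell(u)^{\omega T/\pi}\to0.
\]
\end{proposition}

\subsection{The phase transition}

Put
\[
A=\sqrt{2\log\tau},\qquad B=\sqrt{2\log L},\qquad
\theta_n=\frac{qA}{pB}=\sqrt{\frac{R\log\tau}{\log L}}.
\]
For $\alpha\in(0,1)$, let $u_\alpha$ solve $F_L(u_\alpha)^\tau=1-\alpha$.

\begin{theorem}\label{thm2}
Under the conditions of Theorem \ref{thm1}, suppose that $\theta_n\to\theta$. Then
\[
\EE z^{N_n(u_\alpha,I)}\to\exp\{-\lambda|I|(1-z)^{\min(\theta,1)}\},\qquad
\lambda=-\log(1-\alpha).
\]
The limit law is Poisson if $\theta\ge1$ and discrete stable with index $\theta$ if
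$\theta<1$.
\end{theorem}

\begin{remark}\rm
Let $\theta<1$. Condition the limit law on being positive and let $|I|\downarrow0$.
Its generating function tends to $1-(1-z)^\theta$. This is the Sibuya law, which
has mass $\theta$ at one and tail asymptotic to $j^{-\theta}/\Gamma(1-\theta)$. Thus
a failure in an arbitrarily short period involves several lags with probability
$1-\theta$. This occurs even for independent errors, where it looks like a brief
episode of serial correlation at many lags.
\end{remark}

The maximum has a Gumbel limit in both phases, with different normalizations.

\begin{theorem}\label{thm3}
Under the conditions of Theorem \ref{thm1}, fix $x\in\mathbb R$.

(i) With no further restriction on $L$ and $b$,
\[
\Pr\{(T_n^*)^2\le2\log(\tau L)+2x\}=\exp\{-e^{-x}\,\Phi(qA-pB)\}+o(1).
\]

(ii) If $\theta_n\to\theta<1$, then
\[
\Pr\Big[T_n^*\le pA+qB+\frac q{2B}\log\frac{1+R/\theta}{2\pi B^2}
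+\frac pA\{x+\log\Gamma(1-\theta)\}\Big]\to\exp(-e^{-x}).
\]
\end{theorem}

Treating the lags as independent leads to the critical value
$\{2\log(\tau L/\lambda)\}^{1/2}$. By (i), its coverage is
$(1-\alpha)^{\Phi(qA-pB)}+o(1)$. This tends to $1-\alpha$ if $\theta>1$, to
$\sqrt{1-\alpha}$ if $L\asymp b^{-R}$, and to $1$ if $\theta<1$.

\begin{example}\rm
Take $R=1$ and $h\asymp n^{1/4}\log n$, the largest order allowed in \cite{CLZ}. Let
$b=n^{-a}$ with $1/5<a<1/4$. Then (C1) and (C2) hold for every polynomially growing
$L\le h$. Using all the estimated curves, $L=h$, gives $\theta=2\sqrt a<1$. Using
$L\asymp n^{a'}$ with $0<a'<a$ gives the Poisson phase.
\end{example}

\begin{remark}\label{remR}\rm
If $\bar\gamma>0$, then (C1) and (C2) force $b\le n^{-1/5}$ and $L\le n^{3/10}$ for
large $n$. Hence $\theta^2\ge2R/3$, and \emph{two reference lags always restore the
Poisson phase}. If $\bar\gamma=0$, as under the hypothesis of weak stationarity,
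wider bandwidths are allowed, and every $\theta\in(0,\infty)$ occurs for every $R$.
\end{remark}

\section{Practical implementation}\label{sec4}
\subsection{Long-run variance estimation}

We use differences of adjacent block sums, as in \cite{DW}. Let
\begin{equation}\label{M}
M=\big\lceil(h\min\{nb^2/L,\,n^{2/3}\})^{1/2}\big\rceil,\qquad
S_{j,k}=\sum_{i=(j-1)M+1}^{jM}D_{i,k}[y].
\end{equation}
Let $\mathcal J(t)$ be the set of $j$ for which blocks $j$ and $j+1$ both lie in
$[n(t-b),n(t+b)]$, and define
\[
\widehat\sigma_k^2(t)=\frac1{2M|\mathcal J(t)|}
\sum_{j\in\mathcal J(t)}(S_{j+1,k}-S_{j,k})^2.
\]

\begin{theorem}\label{thm4}
Under the conditions of Theorem \ref{thm1},
$\max_{k<L}\sup_{t\in\cT}|\widehat\sigma_k(t)-\sigma_k(t)|=\bigO_\Pr(n^{-c})$.
Theorems \ref{thm1}--\ref{thm3} remain true with $\widehat\sigma_k$ in place of
$\sigma_k$.
\end{theorem}

\subsection{The joint band and the selection of lags}

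By Theorems \ref{thm1} and \ref{thm4}, the following steps give a band that covers
all $L$ curves on $\cT$ with probability tending to $1-\alpha$.
\begin{itemize}
\item Compute $\widehat\gamma_k$ and $\widehat\sigma_k$ for $0\le k<L$.
\item Solve $F_L(u_\alpha)^\tau=1-\alpha$. This involves a single integral, because
$1-\Pi_u(a)$ is the noncentral $\chi_2^2$ distribution function with noncentrality
$a^2/R$, evaluated at $u^2/q^2$.
\item Report
$\widehat\gamma_k(t)\pm u_\alpha\widehat\sigma_k(t)\sqrt{\phi_0/(nb)}$.
\end{itemize}
The phases separate only on a logarithmic scale, so $u_\alpha$ is preferable to the
expansions in Theorem \ref{thm3}. Our results are asymptotic, and we have not
studied their finite-sample accuracy.

Section 4.1 of \cite{CLZ} suggests locating the range of correlation by lowering $k$
from a large value until $\widehat\beta_k$ changes visibly. The joint band supplies
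a threshold for such a scan. Let $\widehat k$ be the largest $k<L$ whose band
excludes zero at some time, with $\widehat k=-1$ if there is none.

\begin{corollary}\label{cor1}
Under the conditions of Theorem \ref{thm1}, suppose that
$\gamma_{k_0}\not\equiv0$ and that $\gamma_k\equiv0$ for $k>k_0$. Then
$\Pr(\widehat k<k_0)\to0$ and $\Pr(\widehat k=k_0)\to1-\alpha$.
\end{corollary}

\section*{Appendix}

Besides the classical inequalities of Burkholder, Slepian, Dudley and Borell, we
use the following published results. Here $|\cdot|_\infty$ is the maximum norm,
$\max Y$ is the largest coordinate of $Y$, and $d\ge3$.

\begin{theorem}[Known results]\label{tools}
Let $X_1,\ldots,X_N$, $N\ge4$, be independent centered vectors in $\mathbb R^d$.
\begin{itemize}
\item[(a)] {\rm\cite[Proposition 2.1]{CCK17}} Let $\Lambda\ge1$. Suppose that
$\EE|X_i|_\infty^4\le2\Lambda^4$ for all $i$, and that for all $j$ we have
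$N^{-1}\sum_i\EE X_{ij}^2\ge c$ and $N^{-1}\sum_i\EE|X_{ij}|^{2+k}\le\Lambda^k$,
$k=1,2$. Then $N^{-1/2}\sum_iX_i$ and the centered Gaussian vector with the same
covariance give every rectangle probabilities that differ by at most
\[
C\{\Lambda^2N^{-1}\log^7(dN)\}^{1/6}+C\{\Lambda^2N^{-1/2}\log^3(dN)\}^{1/3}.
\]
\item[(b)] {\rm\cite[Lemma 8]{CCK15}}
\[
\EE\Big|\sum_iX_i\Big|_\infty\le C\Big(\max_j\sum_i\EE X_{ij}^2\Big)^{1/2}
\sqrt{\log d}+C\big\|\max_i|X_i|_\infty\big\|_2\log d.
\]
\item[(c)] {\rm\cite[Lemma A.1]{CCK17}, \cite[Theorem 2]{CCK15}} Let $Y,Y'$ be
centered Gaussian vectors in $\mathbb R^d$ with variances in $[c,C]$, whose
covariances differ entrywise by at most $\Delta$. For all $u$ and $\delta>0$,
$\Pr(u<\max Y\le u+\delta)\le C\delta\sqrt{\log d}$ and
\[
|\Pr(\max Y\le u)-\Pr(\max Y'\le u)|\le C\Delta^{1/3}\{1\vee\log(d/\Delta)\}^{2/3}.
\]
\item[(d)] {\rm(Nelson's hypercontractivity \cite[Chapter 5]{Janson} with H\"older's
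inequality.)} Let two linear spaces of jointly Gaussian centered variables have all
cross-correlations at most $r\in[0,1)$ in absolute value. If the event $E$ is
determined by the first space and $E'$ by the second, then
$\Pr(E\cap E')\le\{\Pr(E)\Pr(E')\}^{1/(1+r)}$.
\item[(e)] {\rm\cite[Theorem 1]{AGG}} Consider finitely many $m$-dependent events
$E_k$. The total variation distance between the law of their count and the Poisson
law with the same mean is at most
\[
\sum_{|k-l|\le m}\Pr(E_k)\Pr(E_l)+\sum_{0<|k-l|\le m}\Pr(E_k\cap E_l).
\]
\end{itemize}
\end{theorem}

Assumptions \ref{a1}--\ref{a5} and (C1)--(C3) are in force wherever the data are
involved. They give $h\le n^{-\eps}\min\{nb^2/L,n^{2/3}\}$. Hence the block length in
\eqref{M} satisfies
\begin{equation}\label{Mrates}
\frac hM+\frac{LM}{nb^2}+\frac M{n^{2/3}}=\bigO(n^{-\eps/2}).
\end{equation}

\subsection*{A.1 Moments and covariances}

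The estimates in the next lemma are standard; compare \cite{Wu05,XW}. For a sequence
$f=(f_i)$ of functions of the innovations and $\nu\ge2$, put
\[
[f]_\nu=\sup_i\|f_i\|_\nu+\sum_{l\in\mathbb Z}\sup_i\|f_i-f_i^{\{i-l\}}\|_\nu.
\]
This norm is unchanged when $(f_i)$ is replaced by $(f_{i+k})$, so the bounds below
are uniform in the lag. Write $x_i^{(m)}=\xi_i^{(m)}(t_i)$.

\begin{lemma}\label{lem2}
(i) $[fg]_\nu\le[f]_{2\nu}[g]_{2\nu}$.

(ii) $\|\sum_ia_i(f_i-\EE f_i)\|_\nu\le C_\nu[f]_\nu|a|$ for deterministic weights
$a$.

(iii) $\sum_j|\Cov(f_0,g_j)|\le[f]_2[g]_2$.

(iv) We have $[x]_8+[\xi(t)]_8\le C$ and
\begin{gather*}
[x-x^{(m)}]_8+[\xi(t)-\xi^{(m)}(t)]_8\le Cm^{-3/4},\qquad
[\xi(t)-\xi(s)]_4\le C|t-s|^{1/2},\\
\big[\big((x_i-\xi_i(t))\mathbf 1_{\{|t_i-t|\le5b\}}\big)_i\big]_4\le Cb^{1/2}.
\end{gather*}
\end{lemma}

\begin{proof}
Part (i) follows from H\"older's inequality. Let
$\mathcal P_j=\EE(\cdot\mid\mathcal F_j)-\EE(\cdot\mid\mathcal F_{j-1})$, so that
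$\|\mathcal P_jf_i\|_\nu\le\|f_i-f_i^{\{j\}}\|_\nu$. For (ii), write
$f_i-\EE f_i=\sum_l\mathcal P_{i-l}f_i$ and apply Burkholder's inequality for each
$l$. For (iii), use $\Cov(f_0,g_j)=\sum_l\EE(\mathcal P_lf_0\,\mathcal P_lg_j)$.

For each sequence in (iv), the $l$th term in the norm is $\bigO((1+|l|)^{-2})$,
since conditioning does not increase the dependence measure. If in addition
$\sup_i\|f_i\|_\nu\le\delta$, then
$[f]_\nu\le C\sum_{l\ge1}\min(\delta,l^{-2})\le C\delta^{1/2}$. Burkholder's
inequality for the martingale $(\xi_i^{(l)}(t))_{l\ge m}$ gives
$\|\xi_i(t)-\xi_i^{(m)}(t)\|_8\le Cm^{-3/2}$. Assumption \ref{a2} gives the other
two values of $\delta$.
\end{proof}

The identity used for (iii) also gives $|\gamma_l(t)|\le Cl^{-2}$, as in
\cite[Lemma 1]{CLZ}.

\medskip\noindent\textbf{Proof of Lemma \ref{lem1}}. We omit $t$. We have
\[
D_{i,k}[\xi]=\xi_i\xi_{i+k}-\frac1R\sum_{j=1}^R\xi_i\xi_{i+jh}
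+\frac1{2R}\sum_{j=1}^R(\xi_{i+jh}^2-\xi_{i+k}^2).
\]
A long-run covariance is unchanged when either sequence is shifted, so the last sum
contributes nothing to $\Sigma_{kl}$. By Lemma \ref{lem2}, replacing $\xi$ by
$\bar\xi=\xi^{(m)}$ changes $\Sigma_{kl}$ by $\bigO(m^{-3/4})$. For any $k,l>2m$,
\[
\Cov(\bar\xi_0\bar\xi_k,\bar\xi_j\bar\xi_{j+l})=\gamma_j^{(m)}\gamma_{j+l-k}^{(m)}.
\]
To see this, take $j\ge0$ by symmetry. If $j>m$, then $\bar\xi_0$ is independent of
the other three factors and both sides vanish. If $j\le m$, then
$(\bar\xi_0,\bar\xi_j)$ is independent of $(\bar\xi_k,\bar\xi_{j+l})$. Summing over
$j$ gives $\kappa_{l-k}$. For $k,l$ as in the lemma, the reference lags are more than
$2m$ away from $k$, from $l$ and from each other. The expansion follows.

For large $m$, $\kappa_0\ge(\gamma_0^{(m)})^2\ge c$. The $\gamma_j^{(m)}$ are
uniformly Lipschitz and $\sum_j|\gamma_j^{(m)}|\le C$, so the $r_j$ are uniformly
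Lipschitz.

Let $a_j=\gamma_j^{(m)}/\sqrt{\kappa_0}$. Then $\sum a_j^2=1$ and $\sum|a_j|\le C_1$
for a constant $C_1$, so $a_0=\max|a_j|\ge1/C_1$. Fix $j\ne0$ and let
$i_0=\lceil2C_1^2\rceil$. Some $1\le i\le i_0$ has $|a_{ij}|\le1/(2C_1)$. Hence two
consecutive terms of $|a_0|,|a_j|,\ldots,|a_{ij}|$ differ by at least $1/(2C_1i_0)$.
Therefore
$1-|r_j|\ge\frac12\sum_l(|a_l|-|a_{l+j}|)^2\ge\frac12(2C_1i_0)^{-2}$. \qed

\medskip
Put $e_{i,k}=D_{i,k}[x^{(h)}]-\EE D_{i,k}[x^{(h)}]$. The vectors $(e_{i,k})_{k<L}$
are $(R+1)h$-dependent in $i$, and $[e_{\cdot,k}]_4\le C$.

\begin{lemma}\label{lem3}
We have $|\Sigma_{kl}(t)|\le C$ and
$|\Sigma_{kl}(t)-\Sigma_{kl}(s)|\le C|t-s|^{1/2}$. If the weights $a,a'$ are
supported on $\{1\le i\le n:|t_i-t|\le4b\}$ and $|a|,|a'|\le C$, then
\begin{multline*}
\Cov\Big(\sum_ia_ie_{i,k},\sum_ia_i'e_{i,l}\Big)=\Sigma_{kl}(t)\sum_ia_ia_i'\\
+\bigO\Big(h^{-3/4}+b^{1/2}+\max_{|j|\le(R+1)h}|a'_{\cdot+j}-a'|\Big).
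\end{multline*}
\end{lemma}

\begin{proof}
The first two bounds follow from Lemma \ref{lem2}(i), (iii) and (iv). In the
covariance, replace $x^{(h)}$ successively by $x$, $\xi(t)$ and $\xi^{(h)}(t)$. By
Lemma \ref{lem2} this costs $\bigO(h^{-3/4}+b^{1/2})$. The covariance becomes
$\sum_{|j|\le(R+1)h}g_j\sum_ia_ia'_{i+j}$, where
$g_j=\Cov(D_{0,k}[\xi^{(h)}(t)],D_{j,l}[\xi^{(h)}(t)])$. Here $\sum|g_j|\le C$ and
$\sum g_j=\Sigma_{kl}(t)+\bigO(h^{-3/4})$. Now replace $a'_{i+j}$ by $a_i'$ and use
the Cauchy--Schwarz inequality.
\end{proof}

\subsection*{A.2 Gaussian approximation}

Define $f_{i,k}$ by
\begin{equation}\label{decomp}
D_{i,k}[y]=\EE D_{i,k}[x]+D_{i,k}[\mu]+f_{i,k}+e_{i,k}.
\end{equation}
It consists of the cross terms $(\mu_{i+l}-\mu_i)(x_{i+l}-x_i)$ and the centered
version of $D_{i,k}[x]-D_{i,k}[x^{(h)}]$. By Lemma \ref{lem2}, for any index set $J$
and any $|a_i|\le1$,
\begin{equation}\label{fbound}
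\Big\|\sum_{i\in J}a_if_{i,k}\Big\|_4^2\le C\sum_{i\in J}
\Big\{h^{-3/2}+\sum_{l\in\{k,h,2h,\ldots,Rh\}}(\mu_{i+l}-\mu_i)^2\Big\}.
\end{equation}
If $J$ is an interval of length $\bigO(nb)$, the right side is at most
$Cnb\chi_n^2$, where $\chi_n^2=h^{-3/2}+V_n/(nb)$. By (C1)--(C3),
\begin{equation}\label{chi}
\frac Lb\chi_n^4\le\frac2{bh^2}+\frac{2L}{nb^2}
\le\frac{2n^{-\eps}}{\sqrt{nb^3}}+2n^{-\eps}\le4n^{-\eps}.
\end{equation}
Assumption \ref{a2} gives
\begin{equation}\label{mean}
\EE D_{i,k}[x]=\gamma_k(t_i)-\frac1R\sum_{j=1}^R\gamma_{jh}(t_i)+\bigO(h/n).
\end{equation}

Write $v_i=(t_i-t)/b$, and let $K^*$ be Lipschitz and zero outside $[-1,1]$. Suppose
that $\|\sum a_ig_i\|_4\le\delta$ for all $|a_i|\le1$ supported in a window
$\{i:|v_i|\le1\}$. Then, for every interval $I'$ of length $b$,
\begin{equation}\label{sup}
\Big\|\sup_{t\in I'}\Big|\sum_iK^*(v_i)g_i\Big|\Big\|_4\le C\delta.
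\end{equation}
Indeed, the supremum is at most the absolute value at an endpoint plus the integral
of the absolute derivative, and the derivative has $\mathcal L^4$ norm at most
$C\delta/b$.

\begin{lemma}\label{lem4}
Let $W_k(t)=(nb\phi_0)^{-1/2}\sigma_k^{-1}(t)\sum_iK(v_i)e_{i,k}$. Then
\[
\max_{k<L}\sup_{t\in\cT}|T_k(t)-W_k(t)|=\bigO_\Pr(n^{-c}).
\]
\end{lemma}

\begin{proof}
Riemann sum approximation gives
$nb\,w_i(t)=K(v_i)\{1+\epsilon_0(t)+\epsilon_1(t)v_i\}$ on $\cT$, with
$|\epsilon_j(t)|\le C/(nb)$. Apply the weights to \eqref{decomp} and multiply by
$\sqrt{nb}$. The weights reproduce linear functions, so by \eqref{mean} and (C2) the
first term gives $\sqrt{nb}\,\gamma_k(t)+\bigO(n^{-\eps})$. The second term is
$\bigO(V_n/\sqrt{nb})$.

For the other two terms, use \eqref{sup} with $K^*(v)=K(v)$ and $K^*(v)=vK(v)$, and
sum fourth moments over $L$ lags and $\bigO(1/b)$ intervals. The third term is
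uniformly $\bigO_\Pr\{(L/b)^{1/4}\chi_n\}$. In the fourth, replacing $nb\,w_i(t)$ by
$K(v_i)$ costs $\bigO_\Pr\{(L/b)^{1/4}/(nb)\}$. Both are $\bigO_\Pr(n^{-c})$ by
\eqref{chi} and (C1).
\end{proof}

\begin{lemma}\label{lem5}
Let $\mathcal G=I\cap\cT\cap n^{-4}\mathbb Z$. There is a centered Gaussian vector
$(Q_k(t))_{k<L,\,t\in\mathcal G}$ such that, uniformly,
\begin{equation}\label{covQ}
\Cov(Q_k(t),Q_l(s))=\rho\Big(\frac{t-s}b\Big)
\frac{\Sigma_{kl}(t)}{\sigma_k(t)\sigma_l(t)}+\bigO(n^{-c}),
\end{equation}
and such that, uniformly in $u$ and $S\subset\{0,\ldots,L-1\}$,
\[
\Pr\Big\{\max_{k\in S}\sup_{t\in I\cap\cT}|T_k(t)|\le u\Big\}
-\Pr\Big\{\max_{k\in S}\max_{t\in\mathcal G}|Q_k(t)|\le u\Big\}\to0.
\]
The same holds for any field that differs from $(T_k(t))$ by $\bigO_\Pr(n^{-c})$
uniformly.
\end{lemma}

\begin{proof}
For $|t-s|\le n^{-4}$, Lemma \ref{lem3} gives
$|W_k(t)-W_k(s)|\le Cn^{-2}\sum_i|e_{i,k}|$. Passing to $\mathcal G$ therefore costs
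$\bigO_\Pr(L/n)$. The covariance of $W$ satisfies \eqref{covQ}. This follows from
Lemma \ref{lem3} if $|t-s|\le3b$, and from independence otherwise.

Split $\{1,\ldots,n\}$ into alternating long blocks of length $M$ and short blocks
of length $(R+1)h$, the last one possibly incomplete. Let $W^J$ be the contribution
of a block $J$ to the vector $(W_k(t))_{k<L,\,t\in\mathcal G}$. Blocks of the same
type are independent. Only times in an interval of length $3b$ contribute to $W^J$,
so \eqref{sup} gives
\begin{equation}\label{block}
\EE|W^J|_\infty^4\le CLM^2/(nb)^2.
\end{equation}
There are $N\asymp n/M$ blocks of each type. The sum over short blocks has coordinate
variances $\bigO(h/M)$. By Theorem \ref{tools}(b), \eqref{block} and \eqref{Mrates},
its maximum norm is
\[
\bigO_\Pr\big[\{(h/M)^{1/2}+(LM/(nb^2))^{1/4}\}\log n\big]=\bigO_\Pr(n^{-c}).
\]

Let $Q$ have the covariance of the sum over long blocks. By the Cauchy--Schwarz
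inequality it also satisfies \eqref{covQ}. Apply Theorem \ref{tools}(a) to the vectors
$\sqrt N\,W^J$ of the long blocks, with $\Lambda^2=C\sqrt L/b$. The condition on
$|\cdot|_\infty$ is \eqref{block}. Each coordinate is nonzero in $\bigO(nb/M)$
blocks, so its average fourth moment is at most $CN(nb/M)M^2/(nb)^2\le C/b$. Its
average second moment is $1+o(1)$, and the third moment condition follows from the
Cauchy--Schwarz inequality. Since $\Lambda^2N^{-1/2}\le C\{LM/(nb^2)\}^{1/2}$, the
approximation error tends to zero. The anti-concentration bound in Theorem
\ref{tools}(c), applied to $(Q,-Q)$, absorbs all the $\bigO_\Pr(n^{-c})$ terms,
including that of Lemma \ref{lem4}.
\end{proof}

\subsection*{A.3 Extremes of the Gaussian field}

Since $1-\rho(s)=(2\phi_0)^{-1}\int\{K(v+s)-K(v)\}^2\dee v$, we have
$1-\rho(s)\sim\omega^2s^2/2$ as $s\to0$. Also $0\le\rho(s)<1$ for $s\ne0$, and
$\rho(s)=0$ for $|s|\ge2$. If a continuous centered Gaussian process satisfies
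$\|X(s)-X(s')\|_2\le C|s-s'|$, the inequalities of Dudley and Borell give
\begin{equation}\label{modulus}
\Pr\Big\{\sup_{s':\,|s'-s|\le\delta}|X(s')-X(s)|>y\Big\}\le Ce^{-cy^2/\delta^2}.
\end{equation}

\noindent\textbf{Proof of Proposition \ref{prop1}}. Both terms are monotone in $u$,
and $F_\ell$ is continuous. So it suffices to fix $\lambda>0$, take any sequence
$1\le\ell\le T^C$, define $u$ by $(\omega T/\pi)\bar F_\ell(u)=\lambda$, and show that
the probability tends to $e^{-\lambda}$. From
$e^{-u^2/2}\le\bar F_\ell(u)\le\ell e^{-u^2/2}$ we get $u^2\asymp\log T$. Write
$X_k=pZ_0+qZ_k$. For an interval $J$ and a sign $\epsilon$, let
\[
E_J^\epsilon=\Big\{\max_{1\le k\le\ell}\sup_{s\in J}\epsilon X_k(s)>u\Big\}.
\]

\emph{Step 1: two exceedances.} Let $J,J'$ be fixed bounded intervals, and suppose
that $\epsilon\epsilon'\rho(s-s')\le r$ on $J\times J'$ for some $r\in[0,1)$. We claim
that
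\begin{equation}\label{two}
\Pr(E_J^\epsilon\cap E_{J'}^{\epsilon'})=o(1/T).
\end{equation}
Let $g(u)=\Pr\{\max_kX_k(0)>u\}$, so that $g(u)\le\bar F_\ell(u)$. Shifting $Z_0(0)$
by $1/p$ and using H\"older's inequality, we get for every $\delta\in(0,1)$
\[
g(u-1)=\EE\big[\mathbf 1\{\max_kX_k(0)>u\}\,e^{Z_0(0)/p-1/(2p^2)}\big]
\le C_\delta T^{-1+\delta}.
\]
The vectors $(\epsilon Z_k(s))_{k\ge0}$ and $(\epsilon'Z_k(s'))_{k\ge0}$ have
cross-covariance $\epsilon\epsilon'\rho(s-s')$ times the identity. Hence
\[
\Pr\{\max_k\epsilon X_k(s)>u-1,\ \max_k\epsilon'X_k(s')>u-1\}\le g(u-1)^{2/(1+r)}.
\]
If the correlation is nonnegative, this is Theorem \ref{tools}(d). If it is negative,
Slepian's inequality bounds the left side by $g(u-1)^2$. Discretize $J$ and $J'$ with
mesh $u^{-2}$ and use \eqref{modulus}. The probability in \eqref{two} is at most
\[
C_\delta u^4T^{-2(1-\delta)/(1+r)}+C\ell u^2e^{-cu^4},
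\]
which is $o(1/T)$ for small $\delta$. The argument applies unchanged when $\rho$ is
replaced by the cosine.

\emph{Step 2: the cosine field.} Let
$X_k^\circ(s)=\langle p\eta_0+q\eta_k,(\cos s,\sin s)\rangle$, and let $\mathcal A$
be the subset of the circle on which $\max_kX_k^\circ>u$. Then
$\Pr(\mathcal A\ne\emptyset)=\bar F_\ell(u)$. For fixed $\delta>0$, cover the circle
by finitely many arcs of length $\delta/3$. Step 1 gives
$\Pr(\operatorname{diam}\mathcal A>\delta)=o(1/T)$. For fixed $\psi\in(0,2\pi)$,
rotation invariance yields
\[
P^\circ(\psi):=\Pr(\mathcal A\cap[0,\psi]\ne\emptyset)
=\frac1{2\pi}\EE\,\mathrm{Leb}\{s:\mathcal A\cap[s,s+\psi]\ne\emptyset\}.
\]
The measure on the right is at least $\psi$ if $\mathcal A\ne\emptyset$. It is at most
$\psi+2\delta$ if $\operatorname{diam}\mathcal A\le\delta$. Since $\delta$ is
arbitrary,
\begin{equation}\label{cos}
P^\circ(\psi)\sim\psi\bar F_\ell(u)/(2\pi).
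\end{equation}

\emph{Step 3: bounded intervals.} Given $\delta\in(0,1)$, choose
$0<s_0<\pi/\omega$ such that
\[
\cos\{(1+\delta)\omega s\}\le\rho(s)\le\cos\{(1-\delta)\omega s\},\qquad|s|\le s_0.
\]
The covariances of $X$ and $X^\circ$ are $p^2+q^2\mathbf 1_{\{k=l\}}$ times
$\rho(s-s')$ and $\cos(s-s')$, respectively. For $|J|\le s_0$, Slepian's inequality
therefore gives
\[
P^\circ\{(1-\delta)\omega|J|\}\le\Pr(E_J^\pm)\le P^\circ\{(1+\delta)\omega|J|\}.
\]
Now let $J$ be any fixed bounded interval. For an upper bound on
$\Pr(E_J^+\cup E_J^-)$, partition $J$ into pieces of length at most $s_0$. For a lower
bound, take finitely many disjoint closed pieces of length at most $s_0$ and total
length at least $(1-\delta)|J|$, and use Bonferroni's inequality. All pair terms are
$o(1/T)$ by \eqref{two}; for opposite signs this uses $\rho\ge0$. By \eqref{cos}, and
since $\delta$ is arbitrary,
\[
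\Pr(E_J^+\cup E_J^-)\sim|J|\omega\bar F_\ell(u)/\pi=\lambda|J|/T.
\]

\emph{Step 4: the whole interval.} Split $[0,T]$ into intervals of a fixed length
$s_1$, separated by gaps of length $2$. The field is independent across these
intervals. The probability that none contains an exceedance thus tends to
$\exp\{-\lambda s_1/(s_1+2)\}$. The gaps and the final piece contain an exceedance with
probability at most $2\lambda/(s_1+2)+o(1)$. Let $s_1\to\infty$. \qed

\begin{lemma}\label{lem6}
Let $L\to\infty$ and $B=\sqrt{2\log L}$.

(a) Suppose that $qa_*/(pB)\to\vartheta\in(0,\infty)$, and let $u$ solve
$L\Pi_u(a_*)=1$. Then
\begin{equation}\label{level}
u=pa_*+qB+\frac q{2B}\log\frac{1+R/\vartheta}{2\pi B^2}+o(1/B).
\end{equation}
For fixed $s\in(0,1]$,
\[
\bar F_{sL}(u)\sim\Gamma(1-\vartheta)s^\vartheta e^{-a_*^2/2}\quad\text{if }\vartheta<1,
\qquad\bar F_{sL}(u)\sim s\bar F_L(u)\quad\text{if }\vartheta\ge1.
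\]

(b) If $u\asymp B$, then $\bar F_L(u)=Le^{-u^2/2}[\Phi\{(qu-B)/p\}+o(1)]$.
\end{lemma}

\begin{proof}
The function $\Pi_u(a)$ is continuous and strictly increasing in $a$. Put
$v(a)=(u-pa)/q$. Projection on the first coordinate gives
$\Pi_u(a)\ge\bar\Phi(v(a))$. The length of $(x,0)+\eta_1$ has density
$ye^{-(y^2+x^2)/2}I_0(xy)$, where the Bessel function satisfies
$I_0(w)\sim e^w/\sqrt{2\pi w}$. As $x\to\infty$, the density is therefore
$\sqrt{y/x}\,\varphi(y-x)(1+o(1))$, uniformly in $y\ge x$. Integration gives
\begin{equation}\label{rice}
\Pi_u(a)\sim\sqrt{u/(pa)}\;\bar\Phi(v(a))\qquad
\text{as }a\to\infty,\text{ uniformly in }u\ge pa.
\end{equation}
We also use the independent standard normal vectors $U=p\eta_0+q\eta_1$ and
$U'=q\eta_0-p\eta_1$. They satisfy $\eta_0=pU+qU'$ and
\[
\Pi:=\Pi_u(|\eta_0|)=\Pr(|U|>u\mid\eta_0).
\]

(a) Since $\Pi_u(a_*)<1/2$, we have $v_*=v(a_*)>0$. By \eqref{rice}, $v_*\sim B$, and
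so $u/(pa_*)\to1+R/\vartheta$. Substituting this back into \eqref{rice} gives
\[
v_*^2=B^2+\log\frac{1+R/\vartheta}{2\pi B^2}+o(1),
\]
which proves \eqref{level}. For fixed $y>0$, \eqref{rice} and monotonicity show that
the solution of $L\Pi_u(a_y)=y$ is $a_y=a_*+q\{\log y+o(1)\}/(pB)$. Hence
$H(y):=\Pr(L\Pi>y)=e^{-a_y^2/2}$ satisfies
\begin{equation}\label{rv}
H(y)/H(1)\to y^{-\vartheta}.
\end{equation}
Integration by parts gives
\begin{equation}\label{parts}
\bar F_{sL}(u)=\int_0^Ls(1-y/L)^{sL-1}H(y)\dee y.
\end{equation}

Let $\vartheta\ge1$ and fix $\delta>0$. The range $y>\delta$ contributes at most
$H(\delta)=\bigO(H(1))$ to \eqref{parts}. By \eqref{rv} and Fatou's lemma,
$\int_0^\delta H/H(1)\to\infty$. All limit points of
$\bar F_{sL}(u)/\{s\bar F_L(u)\}$ therefore lie in $[e^{-\delta},e^\delta]$, and we
let $\delta\to0$.

Let $\vartheta<1$. Put $v=v(a_\delta)$ and $w=(pu-a_\delta)/q=pv-qa_\delta$. Then
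$w\sim(1-\vartheta)pB$ and $u^2+w^2=a_\delta^2+v^2$. Projecting $\eta_0=pU+qU'$ on
the direction of $U$, we obtain for large $L$
\begin{align*}
\EE(L\Pi;\,L\Pi\le\delta)&=L\Pr(|U|>u,\ |\eta_0|\le a_\delta)
\le Le^{-u^2/2}\bar\Phi(w)\\
&\le Le^{-a_\delta^2/2}\varphi(v)/w\le CH(\delta)L\Pi_u(a_\delta)=C\delta H(\delta),
\end{align*}
where $C$ does not depend on $\delta$. As $\int_0^\delta H=\EE\min(L\Pi,\delta)$, it
follows that $\limsup\int_0^\delta H/H(1)\le C\delta^{1-\vartheta}$. On $y>\delta$,
dominated convergence applies to \eqref{parts} divided by $H(1)$. Letting
$\delta\to0$ gives
\[
\bar F_{sL}(u)/H(1)\to\int_0^\infty se^{-sy}y^{-\vartheta}\dee y
=\Gamma(1-\vartheta)s^\vartheta.
\]

(b) Let $\Psi=\{1-(1-\Pi)^L\}/(L\Pi)$. Then $1-L\Pi\le\Psi\le\min\{1,1/(L\Pi)\}$ and
\[
\bar F_L(u)=\EE(L\Pi\Psi)=Le^{-u^2/2}\,\EE(\Psi\mid|U|>u).
\]
Conditionally on $|U|>u$ we have $|U|=u+o_\Pr(1)$, and
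$Y=\langle U',U/|U|\rangle$ is standard normal. Thus $|\eta_0|=pu+qY+o_\Pr(1)$ and
$v(|\eta_0|)=qu-pY+o_\Pr(1)$. Fix $\delta>0$. For $a\asymp u$, \eqref{rice} gives
$L\Pi_u(a)\to0$ uniformly on $v(a)\ge B+\delta$. On $v(a)\le B-\delta$ we have
$L\Pi_u(a)\ge L\bar\Phi(B-\delta)\to\infty$. Since $Y$ has a bounded density, the
conditional mean of $\Psi$ is $\Pr(qu-pY>B)+o(1)$.
\end{proof}

\subsection*{A.4 Proofs of the theorems}

\noindent\textbf{Proof of Theorem \ref{thm1}}. Let $N$ count how many of the events
$E_k$ occur, and let $S$ be an independent random set that keeps each index
independently with probability $1-z$. Then
\begin{equation}\label{thin}
\EE z^N=\Pr(\text{no }E_k\text{ with }k\in S\text{ occurs}).
\end{equation}
Take $m=\lceil\log^4n\rceil$ and $\cK=\{k<L:2m<k<h-2m\}$. This set omits $\bigO(m)$
lags. Let $N^\cK(u)$ be the part of $N_n(u,I)$ that comes from $\cK$.

\emph{Step 1: an exact Gaussian model.} With independent Brownian motions
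$\mathsf W_j$, define
\[
\mathsf B_k(v)=\sum_j\int_0^v\frac{\gamma_{j-k}^{(m)}(s)}{\sqrt{\kappa_0(s)}}
\dee\mathsf W_j(s),\qquad
Y_k(t)=\frac1{\sqrt{b\phi_0}}\int_0^1K\Big(\frac{v-t}b\Big)\dee\mathsf B_k(v).
\]
Each $\mathsf B_k$ is a standard Brownian motion, so each $Y_k$ has the law of
$Z_0(\cdot/b)$ on $\cT$. The $\mathsf B_k$ are $2m$-dependent in $k$. For deterministic
$f$ and $g$,
\begin{equation}\label{BM}
\Cov\Big(\int f\dee\mathsf B_k,\int g\dee\mathsf B_l\Big)
=\int f(v)g(v)r_{l-k}(v)\dee v.
\end{equation}
Let $Z_0$ be independent of the $\mathsf W_j$, and put
$Q_k'(t)=pZ_0(t/b)+qY_k(t)$. By \eqref{BM}, Lemma \ref{lem1} and \eqref{covQ}, for
$k,l\in\cK$ the covariances of both $Q$ and $Q'$ equal
\[
\rho\Big(\frac{t-s}b\Big)\{p^2+q^2r_{l-k}(t)\}+\bigO(\log^{-3}n).
\]
Theorem \ref{tools}(c) then compares their absolute maxima over $S\times\mathcal G$,
for any $S\subset\cK$, with error $\bigO(\log^{-1/3}n)$. By \eqref{modulus}, passing
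from $\mathcal G$ to $I\cap\cT$ changes the maxima of $|Q'|$ by $\bigO_\Pr(1/n)$. Let
$N'(u)$ count the events $E_k=\{\sup_{I\cap\cT}|Q_k'|>u\}$, $k\in\cK$. Lemma
\ref{lem5} and \eqref{thin} give
\[
\sup_u|\EE z^{N^\cK(u)}-\EE z^{N'(u)}|\to0.
\]

\emph{Step 2: removing the correlation between nearby lags.} Given $Z_0$, the events
$E_k$ are $2m$-dependent and have a common probability $P=P(Z_0,u)$. By \eqref{BM},
Lemma \ref{lem1} and Theorem \ref{tools}(d),
\[
\Pr(E_k\cap E_l\mid Z_0)\le P^{2/(1+r_*)},\qquad k\ne l.
\]
Fix $\iota$ with $(1+r_*)/2<\iota<1$. If $P\le L^{-\iota}$, Theorem \ref{tools}(e)
gives
\[
\big|\EE(z^{N'(u)}\mid Z_0)-e^{-(1-z)|\cK|P}\big|\le CmL^{1-2\iota/(1+r_*)}\to0.
\]
If $P>L^{-\iota}$, both terms on the left are at most
$\exp\{-c(1-z)L^{1-\iota}/m\}$, which also tends to zero. For the first term, this
follows by keeping every $(2m+1)$th lag. The same bounds hold, with the same $P$, when
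the $Y_k$ are replaced by independent copies. So we may make this replacement at a
cost $o(1)$, uniformly in $u$.

\emph{Step 3: the lags in $\cK$.} Proposition \ref{prop1} with $T=|I\cap\cT|/b$,
together with \eqref{thin}, now gives
$\EE z^{N^\cK(u)}=\EE\{F_{|S|}(u)^{\tau|I|}\}+o(1)$. Here $|S|/\{(1-z)L\}\to1$ in
probability. By Jensen's inequality,
$F_\ell^{\ell'/\ell}\le F_{\ell'}\le F_\ell$ for $\ell\le\ell'$. Also
$\sup_{0\le x\le1}|x^s-x|\to0$ as $s\to1$. Hence
\begin{equation}\label{regular}
\sup_u\big|\EE z^{N^\cK(u)}-F_{(1-z)L}(u)^{\tau|I|}\big|\to0.
\end{equation}

\emph{Step 4: the remaining lags.} Let $L'=\lfloor\min(L,\tau)^{1/2}\rfloor$ and
$u_0=(2\log\tau+\log L')^{1/2}$. Since $q^2\ge1/2$, we have
$qu_0-\sqrt{2\log L'}\to\infty$. Lemma \ref{lem6}(b) gives
$\tau\bar F_{L'}(u_0)\sim\sqrt{L'}\to\infty$, and therefore
$F_{(1-z)L}(u_0)^{\tau|I|}\to0$. By \eqref{regular} and $N_n\ge N^\cK$, both terms in
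the theorem tend to zero uniformly in $u\le u_0$.

For any single lag $k<L$, \eqref{covQ} shows that $Q_k$ has covariance
$\rho((t-s)/b)+\bigO(n^{-c})$. Compare it with $Z_0(\cdot/b)$ by Theorem
\ref{tools}(c), and use \eqref{modulus} with mesh $u_0^{-2}$. This gives
\[
\Pr\Big(\max_{\mathcal G}|Q_k|>u_0\Big)\le Cn^{-c}
+C\tau u_0^2\{e^{-(u_0-1)^2/2}+e^{-cu_0^4}\}=\bigO(n^{-c}).
\]
Sum over the $\bigO(m)$ omitted lags and then apply Lemma \ref{lem5}. We obtain
\begin{equation}\label{irregular}
\Pr\Big(\max_{k<L,\,k\notin\cK}\ \sup_{I\cap\cT}|T_k|>u_0\Big)\to0.
\end{equation}
So, with probability tending to one, $N_n(u,I)=N^\cK(u)$ for all $u\ge u_0$. Now
\eqref{regular} completes the proof. \qed

\medskip\noindent\textbf{Proof of Theorems \ref{thm2} and \ref{thm3}}. By (C1),
$A\asymp B\asymp\sqrt{\log n}$. By definition, $\tau\bar F_L(u_\alpha)\to\lambda$. In
view of Theorem \ref{thm1}, Theorem \ref{thm2} amounts to
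\begin{equation}\label{goal}
\tau\bar F_{sL}(u_\alpha)\to\lambda s^{\min(\theta,1)},\qquad0<s\le1.
\end{equation}

Let $\theta<1$. Apply Lemma \ref{lem6}(a) with
$a_*=A+\{x+\log\Gamma(1-\theta)\}/A$, and call the resulting level $u(x)$. Then
$\vartheta=\theta$ and $\tau\bar F_{sL}(u(x))\to s^\theta e^{-x}$. By \eqref{level},
the level in Theorem \ref{thm3}(ii) eventually lies between $u(x-\delta)$ and
$u(x+\delta)$, for every $\delta>0$. By monotonicity the same is true of $u_\alpha$
when $e^{-x}=\lambda$. This proves Theorem \ref{thm3}(ii), and \eqref{goal} for
$\theta<1$.

Let $\theta\ge1$ and $u=u_\alpha$. Since $1-\{1-\Pi_u(0)\}^L\le\bar F_L(u)\to0$, there
is an $a_*$ with $L\Pi_u(a_*)=1$. From $(1-e^{-1})e^{-a_*^2/2}\le\bar F_L(u)$ we get
$a_*\ge A-o(1)$. From $\bar F_L(u)\le Le^{-u^2/2}$ we get $a_*<u/p=\bigO(B)$. All
limit points of $qa_*/(pB)$ thus lie in $[1,\infty)$. Lemma \ref{lem6}(a), applied
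along subsequences, gives \eqref{goal}.

For Theorem \ref{thm3}(i), take $u^2=A^2+B^2+2x$. Lemma \ref{lem6}(b) gives
$\tau\bar F_L(u)=e^{-x}\Phi\{(qu-B)/p\}+o(1)$. Moreover,
\[
\frac{qu-B}p=(qA-pB)\,\frac{qA+pB}{p\,(q\sqrt{A^2+B^2}+B)}+o(1).
\]
The last fraction is bounded away from zero. It tends to one along any subsequence on
which $qA-pB$ is bounded. Hence $\Phi\{(qu-B)/p\}-\Phi(qA-pB)\to0$. \qed

\medskip\noindent\textbf{Proof of Theorem \ref{thm4}}. The estimate
$\widehat\sigma_k(t)$ is a seminorm of the sequence $D_{\cdot,k}[y]$. We evaluate this
seminorm on the four terms of \eqref{decomp}. Note that $|\mathcal J(t)|\asymp nb/M$.
There are $\bigO(1/b)$ index intervals of length at most $4nb$ such that each window
$[n(t-b),n(t+b)]$ lies in one of them. We call them the covering intervals.

The $\gamma_l$ are uniformly Lipschitz by Assumption \ref{a2}. By \eqref{mean}, the
first term has seminorm $\bigO(M^{3/2}/n)$. The second has seminorm at most
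$C(nb)^{-1/2}\sum_{|t_i-t|\le b}|D_{i,k}[\mu]|\le CV_n/\sqrt{nb}$.

The squared seminorm of $f_{\cdot,k}$ is at most $C/(nb)$ times the sum of its squared
block sums in a covering interval. By \eqref{fbound} and Minkowski's inequality, this
bound has $\mathcal L^2$ norm $\bigO(\chi_n^2)$. Its maximum over lags and covering
intervals is $\bigO_\Pr\{(L/b)^{1/2}\chi_n^2\}$.

The squared seminorm of $e_{\cdot,k}$ is the average over $j\in\mathcal J(t)$ of
$U_{j,k}$, the squared difference of its block sums $j+1$ and $j$ divided by $2M$. We
have $\|U_{j,k}\|_2\le C$, and the $U_{j,k}$ are $2$-dependent in $j$. For
$j\in\mathcal J(t)$, Lemma \ref{lem3} gives
\[
\EE U_{j,k}=\sigma_k^2(t)+\bigO\{h^{-3/4}+b^{1/2}+(h/M)^{1/2}\}.
\]
Apply Kolmogorov's maximal inequality to each residue class of $j$ modulo $3$ in each
covering interval, and take a union bound. The centered averages are uniformly
$\bigO_\Pr\{(L/b)^{1/2}(M/(nb))^{1/2}\}$.

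By \eqref{Mrates}, \eqref{chi} and (C3), all these errors are $\bigO_\Pr(n^{-c})$.
Theorem \ref{thm1} implies $T_n^*=\bigO_\Pr(\sqrt{\log n})$. Replacing $\sigma_k$ by
$\widehat\sigma_k$ therefore changes $T_k(t)$ by $\bigO_\Pr(n^{-c})$ uniformly. The
proofs of Theorems \ref{thm1}--\ref{thm3} use $T_k$ only through Lemma \ref{lem5},
which allows such a change. \qed

\medskip\noindent\textbf{Proof of Corollary \ref{cor1}}. For large $n$ the lags
$0,\ldots,k_0$ lie outside $\cK$, and $u_\alpha>u_0$. By \eqref{irregular}, which also
holds with $\widehat\sigma_k$, their bands cover with probability tending to one. The
widths tend to zero, so $\Pr(\widehat k<k_0)\to0$. Outside an event of vanishing
probability, $\widehat k=k_0$ holds exactly when all $L$ bands cover. \qed

\end{document}
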